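\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}

\title{Convexity, Mean Values, and the Discrepancy of Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Karnin and Liberty: analytic functions of the dot product or of the squared distance in $\R^d$ have class discrepancy $O(\sqrt d/m)$, and hence coresets of size $O(\sqrt d/\eps)$.
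The proof rests on an inequality for convex functions of one real variable and on the mean value property of holomorphic functions.
It does not invoke Banaszczyk's theorem, and it needs no random walk, net, or chaining argument.
The same two steps recover the original quantitative bound for all powers of the dot product simultaneously.
\end{abstract}

\paragraph{Acknowledgments:}
The theorem, and the idea of proving it by balancing tensor powers, belong to Karnin and Liberty \cite{KL19}.
The transform in Lemma~\ref{lem:step} is a functional form of Banaszczyk's transform of convex bodies \cite{Ban98}. A functional form already appears in the work of Lei \cite{Lei26}.

\section{Introduction}

Many quantities in machine learning are sums $F(q)=\sum_{i=1}^n f(x_i,q)$ over data points $x_i$, where $q$ is a model or a query.
A coreset is a small weighted subset of the data that reproduces $F(q)$ up to $\eps n$ for every $q$.
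One obtains a coreset by repeatedly splitting the data into two parts with nearly equal sums and discarding one part.
The quality of the best split is measured by the class discrepancy.

Karnin and Liberty \cite{KL19} proved that a split with error $O(\sqrt d)$ exists, however many points there are, when $f$ is an analytic function of $\ip{x,q}$ or of $\|x-q\|^2$.
Here the data lie in the unit ball of $\R^d$ and the queries lie in a ball whose radius depends only on $f$.
This covers logistic and sigmoid losses, covariance, and Gaussian kernel density on a bounded domain, where it removes a logarithmic factor from the bound of Phillips and Tai \cite{PT18}.

Their proof depends on two substantial outside results.
One is Banaszczyk's vector balancing theorem \cite{Ban98}, whose original proof uses Ehrhard symmetrization (see \cite[Chapter 6]{BN26}).
The other is an adaptation of a net bound for Gaussian tensors \cite{TS14}, applied in every degree and followed by a union bound.
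The streamlined version for attention by Liberty, Andoni and Kleiner \cite{LAK26} keeps both.
For kernel densities, Bozzai and Rothvoss \cite{BR23} use the Gram--Schmidt walk \cite{BDGL19} and Dudley's chaining inequality instead.
We replace each of the two ingredients by a direct argument of a few paragraphs.

The first step shows that, for any convex $\Phi\ge0$ and any vectors of norm at most one, some signed sum $S$ has $\Phi(S)\le\E\,\Phi(5g)$, where $g$ is a standard Gaussian.
This inequality is known, with better constants, from the work of Aden-Ali \cite{AA26} and Ercan \cite{Erc26}.
Aden-Ali's proof is elementary. It builds a Markov chain that preserves the Gaussian and then constructs a coupling of three copies of it.
Another elementary balancing argument is that of Karingula and Lovett \cite{KaLo26}, following Guo, Fang and Lu \cite{GFL26}. It adds a coordinate for each vector and requires a nearly translation invariant distribution on the target body.
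The proof below needs no auxiliary process or distribution.
It applies Banaszczyk's transform to all sublevel sets of $\Phi$ at once.
The closest precedent is Lei \cite{Lei26}, who uses such a transform, with an additional slab constraint, and a Gaussian integral inequality for it in the study of online carpooling.
We claim no priority for that idea.
In the unconstrained form needed here, the inequality can be checked on each line separately, using only that an interval of length $4$ has probability at most $1/3$.

The second step bounds a Gaussian supremum over the queries, and it does so by allowing the queries to be complex.
On a ball in $\C^d$, a holomorphic function is at most twice its $L^{2d}$ mean over the ball of twice the radius.
The $L^{2d}$ norm of a standard normal variable is at most $\sqrt{2d}$, and this is where $\sqrt d$ comes from.
Bounding a maximum by a high moment is a classical device. See Barvinok \cite{Bar02}, and Dartois and McKenna \cite{DM26} for random tensors.
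Here it applies to the whole function at once, so the main theorem requires neither tensor norms nor a union bound over degrees.

The main theorem of \cite{KL19} appears below as Theorems~\ref{thm:dot} and~\ref{thm:dist}. Section~\ref{sec:powers} recovers its quantitative form.
The streaming results and the greedy kernel algorithm of \cite{KL19} are independent of that theorem and are not revisited.

\section{Class Discrepancy and Gaussian Averages}

We recall the definition from \cite{KL19} and its link to coresets, and then prove the balancing inequality.

\subsection{Class Discrepancy and Coresets}

\begin{definition}[\bf Class Discrepancy]
For $f:\X\times\Q\to\R$, let
\[
D_m(f)=\sup_{x_1,\ldots,x_m\in\X}\ \min_{\sigma\in\{-1,1\}^m}\ \sup_{q\in\Q}\ \Big|\frac1m\sum_{i=1}^m\sigma_i f(x_i,q)\Big| .
\]
\end{definition}

\noindent Coresets follow by the standard halving argument.

\begin{fact}\label{fct:halve}
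Let $c,\eps>0$. If $D_m(f)\le c/m$ for all $m$, then any $n$ points have a weighted subset of size at most $2c/\eps$ whose sum is within $\eps n$ of $F(q)$ for all $q\in\Q$.
\end{fact}
\begin{proof}
Choose optimal signs, keep the smaller sign class, and double its weights.
If the weights were $2^t$, the sum changes by at most $2^tc$.
After $T$ rounds at most $n/2^T$ points remain and the error is at most $(2^T-1)c$.
The largest $T$ with $(2^T-1)c\le\eps n$ satisfies $n/2^T\le 2c/\eps$.
\end{proof}

\subsection{Balancing Against a Convex Function}

Let $V$ be a finite dimensional Euclidean space and $g$ a standard Gaussian vector in $V$.
Choosing the best sign for one vector $v$ turns a cost $\Phi(y)$ into $\min\{\Phi(y-v),\Phi(y+v)\}$, which need not be convex.
The next lemma bounds it by a convex function without increasing the Gaussian average.

\begin{lemma}\label{lem:step}
Let $\Phi:V\to[0,\infty)$ be convex and let $v\in V$ have $\|v\|\le1$. The function
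\[
\Psi(y)=\min_{|s|\le2}\ \max\big\{\Phi(y+(s-1)v),\ \Phi(y+(s+1)v)\big\}
\]
is convex, and it satisfies $\Psi(y)\ge\min\{\Phi(y-v),\Phi(y+v)\}$ and $\E\,\Psi(5g)\le\E\,\Phi(5g)$.
\end{lemma}
\begin{proof}
The maximum is jointly convex in $(y,s)$, so its minimum over $s\in[-2,2]$ is convex in $y$.
The first inequality holds because $[s-1,s+1]$ contains $1$ or $-1$, and a convex function on an interval is largest at an endpoint.

For the second inequality assume $v\ne0$ and write $5g=y+tv$ with $y\perp v$.
Then $t$ is independent of $y$ and normal with standard deviation at least $5$.
Its density is at most $1/(5\sqrt{2\pi})<1/12$, so every interval of length $4$ has probability at most $1/3$.
Fix $y$ and put $\phi(t)=\Phi(y+tv)$ and $\psi(t)=\Psi(y+tv)$. It suffices to show $\E\,\psi(t)\le\E\,\phi(t)$.

The function $\Delta(t)=\phi(t+1)-\phi(t-1)$ is continuous and nondecreasing.
If it is always positive, the choice $s=-1$ gives $\psi\le\phi$. If it is always negative, $s=1$ does.
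Otherwise $\phi(c-1)=\phi(c+1)=h$ for some $c$ and $h$.
By convexity, $\phi$ then attains its global minimum at some $t_0\in(c-1,c+1)$. Let $\delta=h-\phi(t_0)\ge0$.
\begin{itemize}
\item If $|t-c|\le2$, the choice $s=c-t$ gives $\psi(t)\le h\le\phi(t)+\delta$.
\item If $|t-c|>2$, then $\psi(t)\le\phi(t)-\delta/2$. To see this, assume by symmetry that $t>c+2$.
Since $\Delta(t-2)\ge0$, the choice $s=-2$ gives $\psi(t)\le\phi(t-1)$. Since chord slopes of $\phi$ are nondecreasing,
\[
\phi(t)-\phi(t-1)\ \ge\ \frac{\phi(c+1)-\phi(t_0)}{c+1-t_0}\ \ge\ \frac\delta2 .
\]
\end{itemize}
The first case has probability at most $1/3$, so
$\E\,\psi(t)\le\E\,\phi(t)+\frac13\cdot\delta-\frac23\cdot\frac\delta2=\E\,\phi(t)$.
\end{proof}

\begin{lemma}\label{lem:balance}
Let $\Phi:V\to[0,\infty)$ be convex and let $v_1,\ldots,v_m\in V$ have norm at most $1$.
There are signs $\sigma_i$ with $\Phi(\sum_i\sigma_iv_i)\le\E\,\Phi(5g)$.
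\end{lemma}
\begin{proof}
Use induction on $m$. For $m=0$ this is Jensen's inequality.
For $m\ge1$, form $\Psi$ from $\Phi$ and $v_m$, and apply the induction hypothesis to $\Psi$ and $v_1,\ldots,v_{m-1}$.
By Lemma~\ref{lem:step}, the better choice of $\sigma_m$ gives
\[
\Phi\Big(\sum_{i\le m}\sigma_iv_i\Big)\le\Psi\Big(\sum_{i<m}\sigma_iv_i\Big)\le\E\,\Psi(5g)\le\E\,\Phi(5g). \qedhere
\]
\end{proof}

\section{Class Discrepancy of Analytic Functions}

For complex vectors we write $\ip{y,z}=\sum_jy_jz_j$, without conjugation, and $\|z\|^2=\sum_j|z_j|^2$.
The spaces of real and complex square summable sequences are $\ell_2(\R)$ and $\ell_2(\C)$.
Given $R,r>0$, put
\[
\Q=\{q\in\R^d:\|q\|\le R\},\qquad
\Omega=\{z\in\C^d:\operatorname{dist}(z,\Q)<r\},\qquad
p=2d\,\lceil\log_2(1+R/r)\rceil .
\]
In the basic case $r=R$ we have $p=2d$.

\begin{lemma}\label{lem:sup}
Let $g$ be a standard Gaussian vector in a finite dimensional subspace $V\subset\ell_2(\R)$.
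Let $u:\Omega\to\ell_2(\C)$ satisfy $\|u(z)\|\le M$, and suppose that $z\mapsto\ip{y,u(z)}$ is holomorphic for every $y\in V$. Then
\[
\E\,\sup_{q\in\Q}|\ip{g,u(q)}|^p\le(2M\sqrt p)^p .
\]
\end{lemma}
\begin{proof}
Let $G(z)=\ip{g,u(z)}$ and let $B$ be the open ball of radius $r$ about the origin of $\C^d$.
The function $G$ is bounded and holomorphic, hence harmonic. So for $q\in\Q$, the value $G(q)$ is the average of $G$ over $q+B\subset\Omega$.
By Jensen's inequality,
\[
\sup_{q\in\Q}|G(q)|^p\le\frac1{\operatorname{vol}B}\int_\Omega|G(z)|^p\,dz .
\]
For fixed $z$, the real and imaginary parts of $G(z)$ are centered normal variables whose variances sum to at most $M^2$.
A standard normal variable has $p$-th moment $1\cdot3\cdots(p-1)\le p^{p/2}$.
The triangle inequality in $L^{p/2}$, applied to $(\operatorname{Re}G)^2+(\operatorname{Im}G)^2$, therefore gives $\E|G(z)|^p\le(M\sqrt p)^p$.
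Finally, $\Omega$ lies in a ball of radius $R+r$, so $\operatorname{vol}\Omega/\operatorname{vol}B\le(1+R/r)^{2d}\le2^p$.
\end{proof}

The two steps combine as follows.

\begin{lemma}\label{lem:main}
Let $v_1,\ldots,v_m\in\ell_2(\R)$ have norm at most $1$, and let $u:\Omega\to\ell_2(\C)$ satisfy $\|u(z)\|\le M$.
If the functions $f_i(z)=\ip{v_i,u(z)}$ are holomorphic, then there are signs with
\[
\sup_{q\in\Q}\Big|\sum_i\sigma_if_i(q)\Big|\le10M\sqrt p .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:balance} to the seminorm $\Phi(y)=\sup_{q\in\Q}|\ip{y,u(q)}|$ on the span $V$ of the $v_i$.
By Lemma~\ref{lem:sup}, $\E\,\Phi(5g)\le5\,(\E\,\Phi(g)^p)^{1/p}\le10M\sqrt p$.
\end{proof}

It remains to write a power series as an inner product. As in \cite{KL19} we use tensor powers, which satisfy
$\ip{x^{\otimes k},z^{\otimes k}}=\ip{x,z}^k$ and $\|z^{\otimes k}\|=\|z\|^k$.
Suppose that $|\alpha_k|\le a_k$ for real coefficients $\alpha_k$, and that $M=\sum_{k\ge0}a_kL^k$ is finite for some $L>0$.
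Omitting the indices with $a_k=0$, define
\begin{equation}\label{eq:features}
v=\Big(\alpha_k\sqrt{\tfrac{L^k}{Ma_k}}\;x^{\otimes k}\Big)_{k\ge0},\qquad
u(z)=\Big(\sqrt{\tfrac{Ma_k}{L^k}}\;z^{\otimes k}\Big)_{k\ge0}.
\end{equation}
For $\|x\|\le1$ and $\|z\|\le L$ we have $\|v\|\le1$, $\|u(z)\|\le M$, and $\ip{v,u(z)}=\sum_k\alpha_k\ip{x,z}^k$.
This series converges uniformly in $z$. Note that $u$ depends on neither $x$ nor the $\alpha_k$.

\begin{theorem}\label{thm:dot}
Let $f:\R\to\R$ be analytic, with $f(t)=\sum_k\alpha_kt^k$ for $|t|<\rho$, and let $0<R<\rho$.
On $\|x\|\le1$ and $\|q\|\le R$, the function $f(\ip{x,q})$ has class discrepancy $O(\sqrt d/m)$.
The constant depends only on $f$ and $R$.
\end{theorem}
\begin{proof}
Choose $r>0$ with $L=R+r<\rho$, and take $a_k=|\alpha_k|$ and $x=x_i$ in \eqref{eq:features}.
Lemma~\ref{lem:main} gives $mD_m\le10M\sqrt p=O(\sqrt d)$.
\end{proof}

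\begin{corollary}
On $\|x\|,\|q\|\le1$, the logistic loss $\log(1+e^{\ip{x,q}})$, the sigmoid loss $1/(1+e^{\ip{x,q}})$, and the covariance function $\ip{x,q}^2$ have class discrepancy $O(\sqrt d/m)$ and coresets of size $O(\sqrt d/\eps)$.
\end{corollary}
\begin{proof}
Since $1+e^t$ has no complex zero with $|t|<\pi$, we may take $\rho=\pi$ in all three cases. Fact~\ref{fct:halve} gives the coresets.
\end{proof}

For the squared distance we expand $f$ around $\|x\|^2$. This works even when the Taylor series at the origin has a small radius of convergence.

\begin{theorem}\label{thm:dist}
Let $f:\R\to\R$ be analytic. There is $R>0$ such that, on $\|x\|\le1$ and $\|q\|\le R$, the function $f(\|x-q\|^2)$ has class discrepancy $O(\sqrt d/m)$.
Both $R$ and the constant depend only on $f$.
\end{theorem}
\begin{proof}
By compactness there is $C\ge1$ such that $f$ extends holomorphically, with $|f|\le C$, to the complex $1/C$-neighborhood of $[0,1]$.
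By Cauchy's estimates, $f(\|x\|^2+t)=\sum_k\alpha_k(x)t^k$ for $|t|<1/C$, with $|\alpha_k(x)|\le C^{k+1}$.
Put $\tilde x=(x,1)/2$ and $\tilde z=(-4z,2\ip{z,z})$. Then $\|\tilde x\|\le1$, and for real $q$,
\[
\|x-q\|^2=\|x\|^2+\ip{\tilde x,\tilde q}.
\]
Take $r=R=1/(20C)$. For $z\in\Omega$ we have $\|\tilde z\|\le5\|z\|\le1/(2C)$.
Apply \eqref{eq:features} to $\tilde x_i$ and $\tilde z$, with $\alpha_k=\alpha_k(x_i)$, $a_k=C^{k+1}$ and $L=1/(2C)$, so that $M=2C$.
Lemma~\ref{lem:main}, for the map $z\mapsto u(\tilde z)$, gives $mD_m\le20C\sqrt{2d}$.
\end{proof}

\begin{corollary}
Let $\gamma,R>0$. For arbitrary data in $\R^d$ and queries in any ball of radius $R$, the Gaussian kernel $\exp(-\gamma\|x-q\|^2)$ has class discrepancy $O\big(\sqrt{d\log(2+\gamma R^2)}/m\big)$.
\end{corollary}
\begin{proof}
Translate the ball to the origin and let $u(z)=e^{-\gamma\ip{z,z}}\big(\sqrt{(2\gamma)^k/k!}\;z^{\otimes k}\big)_{k\ge0}$.
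Then $\ip{u(x),u(z)}=e^{-\gamma\ip{x-z,x-z}}$ and $\|u(z)\|=e^{2\gamma\|\operatorname{Im}z\|^2}$.
Apply Lemma~\ref{lem:main} with $v_i=u(x_i)$, $r=1/\sqrt{2\gamma}$ and $M=e$.
\end{proof}

In \cite{KL19} all distances $\|x-q\|$ are at most $1$, so one may take $R=1$.
For $\gamma\ge1$ their factor $\gamma e^\gamma$ thus improves to $\sqrt{\log(2+\gamma)}$.
Logarithmic dependence of this kind was obtained earlier by chaining \cite{BR23}.
We do not treat unbounded query sets, for which see \cite{Tai20} and \cite[Open Problem 5.7]{Coh26}.

\subsection{One Signing for All Powers}\label{sec:powers}

Karnin and Liberty derive their theorem from a single signing that controls every power of the dot product.
We did not need that statement above, but it also follows from Lemmas~\ref{lem:balance} and~\ref{lem:sup}.

\begin{theorem}\label{thm:powers}
Let $w_0,w_1,\ldots$ be positive with $\sum_kw_k\le1$, and let $x_1,\ldots,x_m$ lie in the unit ball of $\R^d$.
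There are signs such that $|\sum_i\sigma_i|=O(1/\sqrt{w_0})$ and, for all $k\ge1$,
\[
\sup_{\|q\|\le1}\Big|\sum_i\sigma_i\ip{x_i,q}^k\Big|=O\Big(\sqrt{d\log(k+1)/w_k}\Big).
\]
The constants are absolute.
\end{theorem}
\begin{proof}
Let $V$ be the span of the vectors $v_i=(\sqrt{w_k}\,x_i^{\otimes k})_{k\ge0}$, which have norm at most $1$.
For $y=(y_k)_{k\ge0}\in V$ and $k\ge1$, set
\[
p_k=2d\lceil\log_2(k+1)\rceil,\qquad N_k(y)=\frac1{4e\sqrt{p_k}}\ \sup_{\|q\|\le1}|\ip{y_k,q^{\otimes k}}| .
\]
Apply Lemma~\ref{lem:sup} with $R=1$, $r=1/k$, $M=e$, and $u(z)$ equal to $z^{\otimes k}$ in block $k$ and zero elsewhere.
It gives $\E\,N_k(g)^{p_k}\le2^{-p_k}\le(k+1)^{-2}$.
Since $N_k(y)\le\|y\|$, the function $\Phi(y)=|y_0|+\sup_{k\ge1}N_k(y)$ is a finite seminorm, and
\[
\E\,\Phi(g)\le\E|g_0|+1+\sum_{k\ge1}\E\,N_k(g)^{p_k}\le3 .
\]
Lemma~\ref{lem:balance} provides signs with $\Phi(\sum_i\sigma_iv_i)\le15$.
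Block $k$ of this sum is $\sqrt{w_k}\sum_i\sigma_ix_i^{\otimes k}$, and the claim follows.
\end{proof}

Fix $\eta>0$, and take $w_0=1/2$ and $w_k$ proportional to $1/(k\log^{1+\eta}(k+1))$ for $k\ge1$.
The bound becomes $O\big(\sqrt{dk\log^{2+\eta}(k+1)}\big)$, which is the tensor estimate of \cite{KL19} with its full range of exponents.
Summing over $k$ gives their explicit bound for $f=\sum_k\alpha_k\ip{x,q}^k$ on $\|q\|\le R$, with the terms of degree $0$ and $1$ accounted for:
\[
mD_m=O\Big(|\alpha_0|+\sqrt d\,\sum_{k\ge1}|\alpha_k|R^k\sqrt{k\log^{2+\eta}(k+1)}\Big).
\]
The constant depends only on $\eta$, and the same signs serve for every $f$ and $R$.

\paragraph{Note}
Like the original argument, Lemma~\ref{lem:balance} proves existence and does not give an efficient algorithm.
The algorithm of \cite{AA26} outputs a signed sum that is a sum of three coupled standard Gaussian vectors.
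It can replace Lemma~\ref{lem:balance} whenever the inner products $\ip{v_i,v_j}$ can be computed, and the discrepancy bounds above then hold in expectation.

\end{document}
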